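\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\N}{\mathcal N}
\newcommand{\hx}{\widehat x}
\newcommand{\qv}[1]{\langle S\rangle_{#1}}

\begin{document}

\title{Optimal local and nonuniform Berry--Esseen bounds for martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For martingales satisfying the conditional Bernstein condition, we determine up to absolute constants the largest error of the normal approximation on an interval of the positive half-line. The result holds for every position and every length of the interval. For unbounded intervals it gives the optimal form of the nonuniform Berry--Esseen bound of Fan, Grama and Liu. For short intervals it gives a local limit theorem with the exact rate, down to the scale of one increment. We also recover the missing factor in de la Pe\~na's inequality at all levels, and give an application to linear regression.
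\end{abstract}

\noindent\textbf{AMS Subject Classification:} 60G42; 60F05; 60F10; 60E15; 62J05

\section{Introduction}

Let $S_n=\xi_1+\dots+\xi_n$ be a standardized sum of independent random variables, and let $\N$ be a standard normal variable with distribution function $\Phi$. The Berry--Esseen theorem has two classical refinements. The nonuniform bounds of Nagaev (1965) and Bikelis (1966) show that the error decreases away from the origin. The local theorems of Shepp (1964) and Stone (1965) show that the approximation remains accurate on very short intervals. For light-tailed summands, the usual exponential inequalities also miss a factor comparable to Mills' ratio; see Talagrand (1995), Bentkus (2004), Pinelis (2014) and Fan, Grama and Liu (2015).

Suppose now that $(\xi_i,\mathcal F_i)_{i=1,\dots,n}$ are martingale differences, and write
\[
S_k=\sum_{i\le k}\xi_i,\qquad \sigma_i^2=\EE[\xi_i^2|\mathcal F_{i-1}],\qquad \qv k=\sum_{i\le k}\sigma_i^2 .
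\]
Nonuniform bounds with polynomial weights were obtained by Haeusler and Joos (1988). We are concerned with exponential weights, under the following conditions.
\begin{description}
\item[(A1)] For some $\epsilon\in(0,1/2]$, we have $|\EE[\xi_i^k|\mathcal F_{i-1}]|\le\frac12k!\,\epsilon^{k-2}\sigma_i^2$ a.s.\ for all $i$ and all $k\ge2$.
\item[(A2)] For some $\delta\in[0,1]$, we have $|\qv n-1|\le\delta^2$ a.s.
\end{description}
Put $v=1+\delta^2$ and
\begin{equation}\label{hat}
\hx=\frac{2|x|}{\sqrt v+\sqrt{v+2\epsilon|x|}},\qquad\text{so that}\qquad |x|=\sqrt v\,\hx+\frac{\epsilon\hx^2}{2}.
\end{equation}
The letters $c$ and $C$ denote positive absolute constants, and $A\asymp B$ means $cB\le A\le CB$.

The inequality of de la Pe\~na (1999) gives $\PP(S_n>x)\le e^{-\hx^2/2}$ for $x\ge0$. The main theorem of Fan, Grama and Liu (2017) states that, for all real $x$,
\begin{equation}\label{FGL}
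|\PP(S_n\le x)-\Phi(x)|\le C(1+x^2)\Big(\epsilon|\log\epsilon|+\frac{\delta}{1+|x|}\Big)e^{-\hx^2/2}.
\end{equation}
It builds on the Cram\'er type expansions of Grama and Haeusler (2000) and Fan, Grama and Liu (2013). The logarithm is necessary by an example of Bolthausen (1982). Later work relaxed (A1) (Fan (2019), Fan, Grama and Liu (2020)), relaxed (A2) (Fan and Shao (2024)), or treated vector-valued martingales (Fang, Koike and Su (2026)). The Cram\'er expansions in these papers leave unspecified constants in the exponent, so they do not determine the size of the error for large $x$.

Much less is known for short intervals. For bounded increments with constant conditional variances, Lee, Peres and Smart (2016) proved a small-ball upper bound of Gaussian type, with a non-optimal constant in the exponent. Gurel-Gurevich, Peres and Zeitouni (2014) showed that such a bound can fail if the conditional variances are only bounded above and below. We know of no local approximation theorem under (A1) and (A2) beyond what follows by subtracting two tail estimates.

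Our main result is the following. Let $I$ be an interval with endpoints $x\ge0$ and $x+h\le\infty$, and let $\ell=\min\{h,1/(1+\hx)\}$. Then the supremum of $|\PP(S_n\in I)-\PP(\N\in I)|$ over all martingales satisfying (A1) and (A2) is, up to absolute constants,
\[
\min\Big\{\frac1{1+\hx},\ \epsilon\log\Big(2+\frac\ell\epsilon\Big)+\delta+\ell\min\{1,\epsilon x^3\}\Big\}\,e^{-\hx^2/2}.
\]
This improves \eqref{FGL} in three respects. First, the bound is local: the logarithm measures the length of the interval in units of $\epsilon$, and it disappears at the scale of one increment. Second, the prefactor in \eqref{FGL}, which grows like $x^2$, is replaced by one that never exceeds $1/(1+\hx)$. Third, a matching lower bound holds for all values of $x$, $h$, $\epsilon$ and $\delta$.

The proof rests on a concentration inequality for the exponentially tilted law of $S_n$, valid for every admissible tilt (Lemma \ref{fine}). Tilting a martingale makes its drift and variance random, which is the source of the terms $\epsilon x^3$ and $\delta^2x^2$ in earlier bounds. We show that, under (A1), any departure of the drift or variance from its extremal value is paid for by a loss of mass. The other tools are known. We use Lindeberg's replacement method, a self-improving inequality in the manner of Bolthausen (1982), and Gaussian test functions, which also appear in Lee, Peres and Smart (2016). Our lower bound for the logarithmic term uses Bolthausen's idea of a skewness that depends on the current position.

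Section \ref{s2} contains the statements and Section \ref{s3} a statistical application. They are proved in Sections \ref{s4} and \ref{s5}, except for a one-step estimate, which is proved in the Appendix.

\section{Main Results}\label{s2}

Let $\mathcal M(\epsilon,\delta)$ be the class of all martingales, of any finite length and on any probability space, that satisfy (A1) and (A2). For an interval $I$, set
\[
\Delta(I)=\sup_{\mathcal M(\epsilon,\delta)}\big|\PP(S_n\in I)-\PP(\N\in I)\big|.
\]

\begin{theorem}\label{main}
Let $\epsilon\in(0,1/2]$, $\delta\in[0,1]$, $x\ge0$ and $h\in(0,\infty]$. Put $\ell=\min\{h,1/(1+\hx)\}$. For every interval $I$ with endpoints $x$ and $x+h$,
\begin{equation}\label{eq:main}
\Delta(I)\asymp\min\Big\{\frac1{1+\hx},\ \epsilon\log\Big(2+\frac\ell\epsilon\Big)+\delta+\ell\min\{1,\epsilon x^3\}\Big\}\,e^{-\hx^2/2}.
\end{equation}
\end{theorem}

Intervals in the negative half-line are covered by changing $S$ into $-S$. An upper bound for intervals containing the origin follows by splitting them. The case $h=\infty$ gives the optimal form of \eqref{FGL}.

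\begin{corollary}\label{half}
For all real $x$,
\begin{equation}\label{eq:half}
\sup_{\mathcal M(\epsilon,\delta)}|\PP(S_n\le x)-\Phi(x)|\asymp\min\Big\{\frac1{1+\hx},\ \epsilon x^2+\epsilon|\log\epsilon|+\delta\Big\}\,e^{-\hx^2/2}.
\end{equation}
\end{corollary}

Short intervals give a local limit theorem in Cram\'er's range.

\begin{corollary}\label{local}
In the setting of Theorem \ref{main}, assume that $\epsilon x^3\le1$ and $\delta x\le1$. Then
\[
\sup_{\mathcal M(\epsilon,\delta)}\Big|\frac{\PP(S_n\in I)}{\PP(\N\in I)}-1\Big|\asymp\frac\epsilon\ell\log\Big(2+\frac\ell\epsilon\Big)+\frac\delta\ell+\epsilon x^3 .
\]
In this range, the ratio tends to $1$ uniformly over the class if and only if $(\epsilon+\delta)/\ell\to0$ and $\epsilon x^3\to0$.
\end{corollary}

We make a few comments on these results.
\begin{enumerate}
\item The right side of \eqref{eq:half} is at most a constant times that of \eqref{FGL}, and the quotient tends to $0$ as $|x|\to\infty$. For $|x|\le\min\{\epsilon^{-1/3},\delta^{-1}\}$, the upper bound in \eqref{eq:half} can also be deduced from Fan, Grama and Liu (2013). Our proof does not use that paper or \eqref{FGL}.

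\item Let $\epsilon\asymp n^{-1/2}$, $\delta=O(n^{-1/2})$, $x=O(1)$ and $h=H/\sqrt n$ with $2\le H\le\sqrt n$. The worst relative error is then of order $(\log H)/H$, whatever the value of $n$. The local limit theorem therefore holds when $H\to\infty$ arbitrarily slowly, and it fails for bounded $H$. Subtracting two instances of \eqref{FGL} requires $H/\log n\to\infty$.

\item Each term in \eqref{eq:main} has its own cause. The logarithm is produced by switching the sign of the skewness. The term $\delta$ is produced by stopping at an endpoint of $I$. The last term is attained by a compound Poisson law with exponential jumps.

\item When $\epsilon x\to\infty$, that compound Poisson law is no longer extremal. By \eqref{dens} below, its tail is smaller than $1-\Phi(\hx)$ by a factor of order $(\epsilon x)^{1/4}$. The extremal order is reached by adding one jump whose size depends on the past.
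\end{enumerate}

The first step towards Theorem \ref{main} is a local version of de la Pe\~na's inequality.

\begin{theorem}\label{pena}
Assume (A1) and (A2). For all $x\ge0$ and $h\in[0,\infty]$,
\begin{equation}\label{eq:pena}
\PP(x\le S_n\le x+h)\le C\min\Big\{\frac1{1+\hx},\ h+\epsilon+\delta\Big\}e^{-\hx^2/2}.
\end{equation}
Under (A1) alone, for all $x\ge0$,
\begin{equation}\label{eq:max}
\PP\big(S_k\ge x\text{ and }\qv k\le v\text{ for some }k\big)\le C\big(1-\Phi(\hx)\big).
\end{equation}
\end{theorem}

Theorem 2.2 of Fan, Grama and Liu (2017) bounds $\PP(S_n>x)$ by a constant times $1-\Phi(\hx)$ when $x=O(\min\{\epsilon^{-1/3},\delta^{-1}\})$. Inequality \eqref{eq:max} has no restriction on $x$. We have not tried to optimize the absolute constants.

\section{Application in Statistics}\label{s3}

Consider the regression model $X_k=\theta\phi_k+\varepsilon_k$, $1\le k\le n$. The noise $(\varepsilon_k)$ is a martingale difference sequence for its own filtration $(\mathcal G_k)$. It is independent of the design $(\phi_k)$ and satisfies $\EE[\varepsilon_k^2|\mathcal G_{k-1}]=\sigma^2>0$. Assume that $A_n^2=\sum_k\phi_k^2>0$. The least squares estimator and its standardized error are
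\[
\theta_n=A_n^{-2}\sum_k\phi_kX_k,\qquad T_n=A_n(\theta_n-\theta)/\sigma .
\]
The next result sharpens Theorem 3.1 of Fan, Grama and Liu (2017) under the same hypotheses.

\begin{theorem}\label{reg}
Suppose that $|\phi_k|\le\epsilon_1A_n$ and $|\EE[\varepsilon_k^j|\mathcal G_{k-1}]|\le\frac12j!\,\epsilon_2^{j-2}\sigma^2$ for all $k$ and all $j\ge2$, where $\epsilon:=\epsilon_1\epsilon_2/\sigma\le1/2$. Then, for $0\le x\le\epsilon^{-1/3}$ and $0<h\le1/(1+x)$,
\[
\Big|\frac{\PP(x<T_n\le x+h)}{\Phi(x+h)-\Phi(x)}-1\Big|\le C\Big(\frac\epsilon h\log\Big(2+\frac h\epsilon\Big)+\epsilon x^3\Big).
\]
Moreover, $\PP(|T_n|\ge z+\epsilon z^2/2)\le C(1-\Phi(z))$ for every $z\ge0$.
\end{theorem}

\section{Proofs of Theorems \ref{main} and \ref{pena}}\label{s4}

We write $\EE[X;A]=\EE[X\mathbf 1_A]$, and $\varphi_s$ for the density of $\sqrt s\,\N$. The variable $\N$ is always independent of everything else. For $0\le\lambda<1/\epsilon$, put
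\[
w=\frac1{1-\lambda\epsilon},\qquad\psi=\psi(\lambda)=\frac{\lambda^2w}{2}.
\]

\subsection{Auxiliary results}

In this subsection we use only the inequalities in (A1), with any $\epsilon>0$. Dividing the martingale by $\epsilon$, we take $\epsilon=1$, except in the statement of Lemma \ref{fine}. Then $\psi'=(w^2-1)/2$ and $\psi''=w^3$.

Let $\EE_{i-1}$ and $\PP_{i-1}$ denote conditioning on $\mathcal F_{i-1}$. The case $k=4$ of (A1), the Cauchy--Schwarz inequality for odd $k$, and the exponential series give, respectively,
\begin{equation}\label{m1}
\sigma_i^2\le12,\qquad\EE_{i-1}|\xi_i|^k\le k!\,\sigma_i^2\quad(k\ge2),\qquad\EE_{i-1}e^{\lambda\xi_i}\le1+\psi\sigma_i^2 .
\end{equation}
In particular, $\exp(\lambda S_k-\psi\qv k)$ is a supermartingale. Summing the moment bounds, and applying Markov's inequality with $k=\lfloor y\rfloor+1$, we get for $j\ge2$ and $y\ge1$
\begin{equation}\label{m2}
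\EE_{i-1}\big[|\xi_i|^je^{\lambda|\xi_i|}\big]\le j!\,w^{j+1}\sigma_i^2,\qquad\PP_{i-1}(|\xi_i|\ge y)\le C\sigma_i^2\sqrt y\,e^{-y}.
\end{equation}
Centred variables bounded by $3$ satisfy (A1), as do centred normal variables of variance at most $1$. In particular, $\N$ is the terminal value of a member of every class $\mathcal M(\epsilon,\delta)$.

We shall use two operations on martingales.

\emph{Completion.} If $\qv n\le t$, append $\lceil t\rceil$ conditionally normal increments of variance $(t-\qv n)/\lceil t\rceil$. The new martingale satisfies (A1), has quadratic characteristic exactly $t$, and ends at $S^*=S_n+(t-\qv n)^{1/2}\N$. Since $\PP(0\le\N\le1)\ge1/3$, if $t-\qv n\le b^2$ then
\begin{equation}\label{comp}
\EE[e^{\lambda S_n};z\le S_n\le z']\le3\,\EE[e^{\lambda S^*};z\le S^*\le z'+b].
\end{equation}

\emph{Stopping.} If $\qv n=t$ and $0\le r\le t$, then $\nu(r)=\max\{k:\qv k\le r\}$ is a stopping time. Put $Y_r=S_{\nu(r)}$. This is the terminal value of a martingale that satisfies (A1) and whose quadratic characteristic lies in $[r-12,r]$. We have $\EE e^{\lambda Y_r}\le e^{\psi r}$, and $Y_r=S_{k-1}$ for $\qv{k-1}\le r<\qv k$.

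The following estimate is proved in the Appendix. Put $\Gamma_s(y)=1/(s(s+y^2))$.

\begin{lemma}\label{step}
Let $\xi$ be a centred variable with variance $\sigma^2$ that satisfies (A1) with $\epsilon=1$. Let $0\le\lambda<1$, and put
\[
\rho=w\sigma^2,\qquad\bar\rho=\min\{\rho,1\},\qquad\zeta=(\xi-\psi'\sigma^2)/w .
\]
For all $s\ge1+\rho$ and all real $y$,
\[
\EE\big[e^{\lambda\xi-\psi\sigma^2}\varphi_{s-\rho}(y+\zeta)\big]\le\varphi_s(y)+C\bar\rho\,\Gamma_s(y).
\]
\end{lemma}

It yields a concentration bound at the scale $w$ of a tilted jump.

\begin{lemma}\label{coarse}
Assume (A1) with $\epsilon=1$, and $\qv n=t>0$. For all $0\le\lambda<1$ and all real $z$,
\[
\EE[e^{\lambda S_n};|S_n-z|\le w]\le C\,e^{\psi t}/\sqrt{wt}.
\]
\end{lemma}

\begin{proof}
Fix $\lambda$, a horizon $t_0$, and a number $L\ge4$ to be chosen later. Let $K$ be the least constant such that
\[
\EE[e^{\lambda S_n};|S_n-z|\le Lw]\le Ke^{\psi t}/\sqrt{wt}
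\]
for all $z$, all $0<t\le t_0$, and all martingales satisfying (A1) with $\qv n=t$. It is finite, since $K\le\sqrt{wt_0}$. By \eqref{comp}, for each such martingale and $0<r\le t$,
\begin{equation}\label{KY}
\sup_z\EE[e^{\lambda Y_r};|Y_r-z|\le Lw]\le6Ke^{\psi r}/\sqrt{wr}.
\end{equation}
Define
\[
Z_k=e^{\lambda S_k-\psi\qv k},\qquad V_k=\frac{S_k-z+\psi'(t-\qv k)}{w},\qquad s_k=L^2+w(t-\qv k),
\]
and $\bar\rho_k=\min\{w\sigma_k^2,1\}$. Applying Lemma \ref{step} conditionally at each step, we obtain
\begin{equation}\label{tele}
\EE[Z_n\varphi_{L^2}(V_n)]\le\frac1{\sqrt{wt}}+C\,\EE\sum_k\bar\rho_kZ_{k-1}\Gamma_{s_{k-1}}(V_{k-1}).
\end{equation}

Put $s(r)=L^2+w(t-r)$ and $z(r)=z-\psi'(t-r)$. On the interval $\qv{k-1}\le r<\qv{k-1}+\bar\rho_k/w$ we have $Y_r=S_{k-1}$, and each of $\psi r$, $s(r)$ and $z(r)/w$ varies by at most $1$. These intervals are disjoint. Hence the last expectation in \eqref{tele} is at most
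\[
Cw\int_0^t\EE\Big[e^{\lambda Y_r-\psi r}\,\Gamma_{s(r)}\Big(\frac{Y_r-z(r)}w\Big)\Big]dr .
\]
For $r\le t/2$ we use $\Gamma_s\le s^{-2}$. This part contributes at most $C/(L^2+wt/2)\le C/\sqrt{wt}$.

For $r>t/2$, cut the line into intervals of length $2L$. Since $s\ge L^2$, the suprema of $\Gamma_s$ over these intervals add up to at most $CL^{-1}s^{-3/2}$. By \eqref{KY}, this part contributes at most
\[
\frac{CK}{L\sqrt{wt}}\int_{L^2}^\infty s^{-3/2}ds\le\frac{CK}{L^2\sqrt{wt}}.
\]
Finally, $\varphi_{L^2}\ge1/(5L)$ on $[-L,L]$. Thus \eqref{tele} implies $K\le C_1L+C_1K/L$, with $C_1$ absolute. The choice $L=\max\{4,2C_1\}$ gives $K\le C$, whatever $t_0$.
\end{proof}

We now pass from the scale $w$ to the scale of an untilted jump.

\begin{lemma}\label{fine}
Assume (A1) with any $\epsilon>0$. Let $t\ge\epsilon^2$ and $b\ge0$, and suppose that $t-b^2\le\qv n\le t$. For all $0\le\lambda<1/\epsilon$ and every bounded interval $J$,
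\[
\EE[e^{\lambda S_n};S_n\in J]\le C\,\frac{|J|+\epsilon+b}{w\sqrt t}\,e^{\psi t}.
\]
\end{lemma}

\begin{proof}
By scaling, \eqref{comp} and covering, it suffices to treat $\epsilon=1$, $b=0$ and $J=[z-1,z+1]$. For $\lambda\le1/2$ the claim is Lemma \ref{coarse}. Let $\lambda>1/2$, so that $\psi\ge w/8$.

Fix a $C^2$ function $g$ with $\mathbf 1_{[-1,1]}\le g\le\mathbf 1_{[-2,2]}$, and put $G(y)=e^{\lambda y}g(y-z)$. We claim that, with $d=|y-z|$,
\begin{equation}\label{bump}
\EE_{i-1}G(y+\xi_i)-G(y)\le C\sigma_i^2\sqrt w\,e^{\lambda y}e^{-d/(2w)}.
\end{equation}
For $d\le3$ this follows from Taylor's formula and $|G''|\le Ce^{\lambda z}$. For $d>3$, by \eqref{m2}, the left side is at most
\[
e^{\lambda(z+2)}\PP_{i-1}(|\xi_i|\ge d-2)\le C\sigma_i^2e^{\lambda y}\sqrt d\,e^{-d/w},
\]
and $\sqrt d\,e^{-d/(2w)}\le\sqrt w$. This proves \eqref{bump}.

By Lemma \ref{coarse} and \eqref{comp}, $\EE[e^{\lambda Y_r}e^{-|Y_r-z|/(2w)}]\le Ce^{\psi r}/\sqrt{wr}$. Summing \eqref{bump} along the martingale therefore gives
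\[
\EE G(S_n)\le1+C\int_0^t\frac{e^{\psi r}}{\sqrt r}\,dr\le1+\frac{Ce^{\psi t}}{\psi\sqrt t}.
\]
Since $t\ge1$, we also have $1\le e^{\psi t}/(\psi\sqrt t)$. The lemma follows from $\psi\ge w/8$.
\end{proof}

\subsection{Proof of Theorem \ref{pena}}

Choose $\lambda$ so that $w=\sqrt{1+2\epsilon x/v}$. A direct computation gives
\[
\lambda x-v\psi=\hx^2/2,\qquad\lambda w\sqrt v=\hx .
\]
Lemma \ref{fine}, with $t=v$ and $b=\sqrt2\,\delta$, yields
\[
\PP(x\le S_n\le x+h)\le e^{-\lambda x}\EE[e^{\lambda S_n};x\le S_n\le x+h]\le C(h+\epsilon+\delta)e^{-\hx^2/2}.
\]
Since $1-\Phi(\hx)\asymp(1+\hx)^{-1}e^{-\hx^2/2}$, it remains to prove \eqref{eq:max}, and we may assume $\hx\ge1$.

Stop the martingale when it reaches $[x,\infty)$, or just before its quadratic characteristic exceeds $v$. Then complete it to characteristic $v$. By the symmetry of $\N$, the probability in \eqref{eq:max} is at most $2\PP(S^*\ge x)$. Cutting $[x,\infty)$ into intervals of length $1/\lambda>\epsilon$ and using Lemma \ref{fine} with $b=0$, we get
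\[
\PP(S^*\ge x)\le C\sum_{j\ge0}\frac{e^{-\lambda x-j+v\psi}}{\lambda w\sqrt v}\le\frac C{\hx}\,e^{-\hx^2/2}.
\]
This proves the theorem. \qed

\subsection{Proof of the upper bound in Theorem \ref{main}}\label{ss:up}

Theorem \ref{pena} applies to both $S_n$ and $\N$. Hence
\[
\Delta(I)\le C\min\{(1+\hx)^{-1},\ \ell+\epsilon+\delta\}\,e^{-\hx^2/2}.
\]
If $\epsilon(1+x)^3>1/2$, then $\ell\le C(\epsilon+\ell\min\{1,\epsilon x^3\})$. If $\epsilon(1+x)^3\le1/2$ and $\delta x>1$, then $\hx\ge x/2$ and $\ell\le2\delta$. In both cases the last display suffices. We may therefore assume that
\begin{equation}\label{range}
\epsilon(1+x)^3\le1/2,\qquad\delta x\le1 .
\end{equation}
Since $\hx\le x$, it is enough to prove that, under \eqref{range},
\begin{equation}\label{normal}
\Delta(I)\le C\big(\epsilon\log(2+\ell/\epsilon)+\delta+\epsilon x^3\ell\big)e^{-x^2/2}.
\end{equation}
Take $\lambda=x$. Then $\lambda\epsilon\le1/2$, and $\psi r\le x^2r/2+C$ for $0\le r\le2$. When $h=\infty$, terms involving the endpoint $x+h$ are omitted.

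\medskip\noindent\emph{Smoothing.}
Let $u_s(y)=\PP(y+\sqrt s\,\N\in I)$ and $b^2=\epsilon^2+2\delta^2$. Since $xb\le C$, for $0<s\le b^2$ we have
\[
|\mathbf 1_I(y)-u_s(y)|\le\sum_{a\in\{x,x+h\}}\Big(1-\Phi\Big(\frac{|y-a|}b\Big)\Big)\le C\sum_{a\in\{x,x+h\}}e^{x(y-a)}e^{-|y-a|/b}.
\]
Complete the martingale to characteristic $v$. The conditional mean of $u_{\epsilon^2}(S^*)$ given $\mathcal F_n$ is $u_s(S_n)$, with $s=\epsilon^2+v-\qv n\le b^2$. Lemma \ref{fine}, applied on intervals of length $b$, gives
\[
|\PP(S_n\in I)-\EE u_{\epsilon^2}(S^*)|\le Cb\,e^{-x^2+\psi v}\le C(\epsilon+\delta)e^{-x^2/2}.
\]
The same bound holds with $\N$ in place of $S_n$, in which case $\EE u_{\epsilon^2}(S^*)=u_{v+\epsilon^2}(0)$.

From now on, $\xi_k$, $S_k$ and $Y_r$ refer to the completed martingale. Put $s(r)=v+\epsilon^2-r$ and $s_k=s(\qv k)$; the latter is $\mathcal F_{k-1}$-measurable. Telescoping, we obtain
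\begin{equation}\label{lind}
\begin{split}
\PP(S_n\in I)-\PP(\N\in I)={}&\sum_k\EE\big[u_{s_k}(S_{k-1}+\xi_k)-u_{s_k}(S_{k-1}+\sigma_k\N)\big]\\
&+O\big((\epsilon+\delta)e^{-x^2/2}\big),
\end{split}
\end{equation}
with an absolute implied constant.

\medskip\noindent\emph{Bounds on derivatives.}
For $a\ge x$ and $s\ge\epsilon^2$, define
\[
H_{s,a}(y)=e^{x(y-a)+x^2s/2}\,\frac{\sqrt s}{s+(y-a+xs)^2},\qquad\omega_s=x+s^{-1/2}.
\]
Since $\varphi_s(y-a)=e^{x(y-a)+x^2s/2}\varphi_s(y-a+xs)$, Leibniz' rule gives
\begin{equation}\label{H1}
|\varphi_s^{(j)}(y-a)|\le C\omega_s^jH_{s,a}(y),\qquad j\le3 .
\end{equation}
If $s,s'\ge\epsilon^2$ and $|s-s'|\le12\epsilon^2$, then $\omega_{s'}\asymp\omega_s$ and
\begin{equation}\label{H2}
H_{s',a}(y+z)\le Ce^{|z|/(2\epsilon)}(1+z^2/\epsilon^2)H_{s,a}(y).
\end{equation}
Moreover,
\begin{equation}\label{H3}
\EE H_{s(r),a}(Y_r)\le Ce^{-xa+x^2s(r)/2+\psi r}\le Ce^{-x^2/2},\qquad0\le r\le v .
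\end{equation}
For $r\ge v/2$, this follows from Lemma \ref{fine} applied to $Y_r$ on intervals of length $\sqrt{s(r)}\ge\epsilon$. For $r<v/2$, it follows from $s(r)\ge1/2$ and $\EE e^{xY_r}\le e^{\psi r}$.

We have
\begin{equation}\label{u3}
u_s'''(y)=\varphi_s''(y-x)-\varphi_s''(y-x-h)=\int_x^{x+h}\varphi_s'''(y-a)\,da .
\end{equation}
By \eqref{H1}, it follows that $|u_s'''|\le C\Lambda_s$, where
\[
\Lambda_s=\min\Big\{\omega_s^2(H_{s,x}+H_{s,x+h}),\ \omega_s^3\int_x^{x+h}H_{s,a}\,da\Big\}.
\]
The functions $\Lambda_s$ also satisfy \eqref{H2}.

\medskip\noindent\emph{Summation.}
The variables $\xi_k$ and $\sigma_k\N$ have the same first two conditional moments. By Taylor's formula, \eqref{H2} and \eqref{m2}, the $k$th term in \eqref{lind} is bounded in absolute value by
\[
C\epsilon\,\EE[\sigma_k^2\Lambda_{s_k}(S_{k-1})]\le C\epsilon\,\EE\int_{\qv{k-1}}^{\qv k}\Lambda_{s(r)}(Y_r)\,dr .
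\]
By \eqref{H3}, the whole sum is bounded by
\[
C\epsilon\,e^{-x^2/2}\int_{\epsilon^2}^3\omega_s^2\min\{1,h\omega_s\}\,ds .
\]
The range $s\ge(1+x)^{-2}$ contributes at most $C(1+x)^3\ell\le C(1+x^3\ell)$ to the integral. On the remaining range, $\omega_s\le2s^{-1/2}$ and $\min\{\sqrt s,h\}\le\ell$. Its contribution is therefore at most
\[
C\int_{\epsilon^2}^\infty\min\{s^{-1},\ell s^{-3/2}\}\,ds\le C\log(2+\ell/\epsilon).
\]
This proves \eqref{normal}. \qed

\subsection{Proof of the lower bound in Theorem \ref{main}}

Let $\Pi_t+t/(2\epsilon)$ be the sum of a Poisson number, with mean $t/(2\epsilon^2)$, of independent exponential variables with mean $\epsilon$.

\begin{lemma}\label{CP}
The law of $\Pi_t$ is a weak limit of laws of terminal values of martingales satisfying (A1) with $\qv n=t$. On $y>-t/(2\epsilon)$ it has the density
\begin{equation}\label{dens}
p_t(y)=\frac{B(tw/\epsilon^2)}{\sqrt{2\pi tw^3}}\exp\Big\{-\frac{t(w-1)^2}{2\epsilon^2}\Big\},\qquad w=\sqrt{1+2\epsilon y/t},
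\end{equation}
where $B$ is positive and continuous on $(0,\infty)$, and $B(z)=1+O(1/z)$ as $z\to\infty$.
\end{lemma}

\begin{proof}
Take $\epsilon=1$. Let $\xi=\chi e-p$, where $\chi$ is Bernoulli with parameter $p\le1/2$ and $e$ is an independent standard exponential variable. Then $\EE\xi^2=2p-p^2$. Since $\EE(e-p)^k=k!\sum_{j\le k}(-p)^j/j!$, for $k\ge3$ we have
\[
|\EE\xi^k|\le p^k+p\,k!\,(1-p+p^2/2)\le\tfrac12k!\,(2p-p^2).
\]
Thus (A1) holds. Sums of $n$ independent copies, with $n(2p-p^2)=t$, converge in law to $\Pi_t$.

Summing the gamma densities gives $p_t(y)=w^{-1}e^{-t(1+w^2)/2}\,\mathrm I_1(tw)$, where $\mathrm I_1$ is the modified Bessel function. This is \eqref{dens} with $B(z)=\sqrt{2\pi z}\,e^{-z}\mathrm I_1(z)$, whose asymptotics are classical.
\end{proof}

For $y\ge0$, the exponent in \eqref{dens} equals $-\frac12\big(2y/(\sqrt t+\sqrt{t+2\epsilon y})\big)^2$. We next show that \eqref{eq:pena} is attained by atoms.

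\begin{lemma}\label{atom}
For all $x\ge0$,
\[
\sup_{\mathcal M(\epsilon,\delta)}\PP(S_n=x)\ge c\min\{\epsilon+\delta,(1+\hx)^{-1}\}\,e^{-\hx^2/2}.
\]
\end{lemma}

\begin{proof}
We give two constructions. Each starts with an approximation of some $\Pi_{t'}$ and then aims at $x$ if the position lies in an open window. Our lower bound for the probability of success is continuous on that window. By Lemma \ref{CP}, we may therefore compute with $\Pi_{t'}$ itself.

\emph{One final jump.} Measure lengths in units of $\epsilon$, so that the total variance is $t=v/\epsilon^2\ge4$. In these units put $w=\sqrt{1+2x/t}$; then $\hx^2=t(w-1)^2$. Let $t'=t-1/w$, and consider the positions $y=x-d$ with $w/2<d<w$. For $w'=\sqrt{1+2y/t'}$ we have
\[
t'w'^2=tw^2-2d-1/w\ge tw^2\Big(1-\frac3{tw}\Big),\qquad t'=t\Big(1-\frac1{tw}\Big).
\]
Hence $t'w'\ge tw-3\ge1$ and $t'w'^3\le Ctw^3$. Also,
\[
\tfrac12t'(w'-1)^2=\tfrac12(t'w'^2+t')-t'w'\le\tfrac12\hx^2-d+3 .
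\]
Consequently, $p_{t'}(x-d)\ge c\,t^{-1/2}w^{-3/2}e^{d-\hx^2/2}$.

From such a position, make one symmetric step of variance $1/w$. It takes each of the values $\pm d$ with probability $q=c_1w^{-1}\sqrt d\,e^{-d}$. The rest of its mass is placed on $\{0,\pm2\}$, with weights chosen to give the required variance. Stirling's formula gives $d^{k+1/2}e^{-d}\le Ck!$. So, for a small absolute $c_1$, this law exists and its even moments of order $k\ge4$ are at most
\[
2qd^k+2^{k-2}/w\le k!/(2w).
\]
Thus (A1) holds. From all other positions, make a symmetric step $\pm w^{-1/2}$. The total variance is exactly $t$. Integrating $q\,p_{t'}(x-d)$ over $d$, we obtain an atom at $x$ of mass at least
\[
\frac c{w\sqrt t}\,e^{-\hx^2/2}=\frac{c\,\epsilon}{\sqrt v+\epsilon\hx}\,e^{-\hx^2/2}\ge c\min\{\epsilon,(1+\hx)^{-1}\}\,e^{-\hx^2/2}.
\]

\emph{A stopped walk.} Return to the original units and put $b=\frac12\min\{\delta,(1+\hx)^{-1}\}$. If $b<\epsilon$, the first construction suffices. Otherwise, let $t'=v-b^2\ge1$. For $x<y<x+b$,
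\[
\frac{2y}{\sqrt{t'}+\sqrt{t'+2\epsilon y}}\le\sqrt{v/t'}\,(\hx+b).
\]
The square of the right side is at most $\hx^2+C$. Since $\epsilon\hx\le1$, formula \eqref{dens} gives $p_{t'}(y)\ge ce^{-\hx^2/2}$.

From such a position $y$, run a simple symmetric walk with steps $\pm(y-x)/m$, where $m=\lceil b/\epsilon\rceil$. Stop it when it hits $x$, or after $m^2$ steps. It hits $x$ with probability at least $c$, and it uses variance at most $b^2$. From all other positions, stop at once. Conditions (A1) and (A2) hold, and the atom at $x$ has mass at least $cb\,e^{-\hx^2/2}$.
\end{proof}

We now treat the terms of \eqref{eq:main} in turn. Let $U$ be equal to $2$ with probability $1/5$ and to $-1/2$ with probability $4/5$. Then $\EE U=0$, $\EE U^2=1$ and $\EE U^3=3/2$.

\medskip\noindent\emph{Step 1: the term $\epsilon+\delta$.}
Let $0<2\sqrt\eta<\min\{h,\epsilon\}$ and $x'=x/\sqrt{1-\eta}$. Multiply a member of $\mathcal M(\epsilon,\delta)$ by $\sqrt{1-\eta}$ and append one step, in two different ways. In the first, the step is $\sqrt\eta\,U$. In the second, its sign is reversed on the event $\{S_n=x'\}$. Both martingales belong to $\mathcal M(\epsilon,\delta)$, and their probabilities of ending in $I$ differ by $\frac35\PP(S_n=x')$. Applying Lemma \ref{atom} at $x'$ and letting $\eta\to0$, we get
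\begin{equation}\label{L1}
\Delta(I)\ge c\min\{\epsilon+\delta,(1+\hx)^{-1}\}\,e^{-\hx^2/2}.
\end{equation}
This finishes the proof if $\epsilon+\delta\ge(1+\hx)^{-1}$. We assume the opposite from now on. Then $\epsilon\hx\le1$, $\delta\hx\le1$ and $\hx\le x\le2\hx$.

\medskip\noindent\emph{Step 2: the term $\ell\min\{1,\epsilon x^3\}$.}
By \eqref{L1}, we may assume that $x$ exceeds a large absolute constant. For $y\ge x$, let $\breve y>0$ solve $y=\breve y+\epsilon\breve y^2/2$. Formula \eqref{dens} with $t=1$ reads
\[
p_1(y)=\varphi_1(\breve y)\,w^{-3/2}B(w/\epsilon^2),\qquad w=1+\epsilon\breve y .
\]
Since $y^2-\breve y^2\ge\epsilon\breve y^3$ and $\breve y\ge\hx\ge x/2$, we have
\[
\log\frac{p_1(y)}{\varphi_1(y)}\ge\frac{\epsilon\breve y^3}2-\frac{3\epsilon\breve y}2-C\epsilon^2\ge c\,\epsilon x^3 .
\]
Thus $p_1-\varphi_1\ge c\min\{1,\epsilon x^3\}\,p_1$ on $[x,\infty)$. For $y\le x+\ell$ we have $\breve y\le\sqrt v\,\hx+\ell$, and hence $p_1(y)\ge ce^{-\hx^2/2}$. By Lemma \ref{CP},
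\begin{equation}\label{L2}
\Delta(I)\ge\PP(\Pi_1\in I)-\PP(\N\in I)\ge c\,\ell\min\{1,\epsilon x^3\}\,e^{-\hx^2/2}.
\end{equation}

\medskip\noindent\emph{Step 3: the logarithmic term.}
We have $\epsilon\log(2+\ell/\epsilon)\le\epsilon+\ell$. By \eqref{L1} and \eqref{L2}, we may therefore assume that $\epsilon(1+x)^3\le c_0$, for a small absolute constant $c_0$. Then $x^2-\hx^2\le C$ by \eqref{hat}.

We construct a member of $\mathcal M(\epsilon,0)$ and use the notation of Section \ref{ss:up} with $v=1$. Let $n=\lceil\epsilon^{-2}\rceil$ and $s_k=\epsilon^2+1-k/n$. With independent copies $U_k$ of $U$ and the convention $\operatorname{sgn}0=1$, set
\[
\xi_k=n^{-1/2}\operatorname{sgn}\big(u_{s_k}'''(S_{k-1})\big)\,U_k .
\]
Expand the terms of \eqref{lind} to the fourth order. By \eqref{H1} and \eqref{u3}, $|u_s^{(4)}|\le C\omega_s^3(H_{s,x}+H_{s,x+h})$. By \eqref{H2} and \eqref{H3}, the remainders add up to at most
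\[
C\epsilon^2e^{-x^2/2}\int_{\epsilon^2}^2\omega_s^3\,ds\le C\epsilon\,e^{-x^2/2}.
\]
Therefore
\begin{equation}\label{skew}
\Delta(I)\ge\frac1{4n^{3/2}}\sum_k\EE|u_{s_k}'''(S_{k-1})|-C\epsilon\,e^{-x^2/2}.
\end{equation}

Let $M$ be a large absolute constant, and consider the indices $k$ with $M^2\epsilon^2\le s_k\le\ell^2/4$. On $J_k=(x,x+\sqrt{s_k}/2]$ we have $\varphi_{s_k}''(y-x)\le-cs_k^{-3/2}$ and $\varphi_{s_k}''(y-x-h)\ge0$. By \eqref{u3}, $|u_{s_k}'''|\ge cs_k^{-3/2}$ on $J_k$.

Put $t=(k-1)/n\ge1-s_k\ge3/4$. The variable $S_{k-1}/\sqrt t$ is the terminal value of a member of $\mathcal M(2\epsilon,0)$, so \eqref{normal} applies to it. Since $(1+x)\sqrt{s_k}\le1$, we obtain
\[
\PP(S_{k-1}\in J_k)\ge\Big(c\sqrt{s_k}-C\epsilon\log\Big(2+\frac{\sqrt{s_k}}\epsilon\Big)-C\epsilon x^3\sqrt{s_k}\Big)e^{-x^2/(2t)}\ge c\sqrt{s_k}\,e^{-x^2/2},
\]
provided that $M$ is large and $c_0$ is small. Each of these indices thus contributes at least $cs_k^{-1}e^{-x^2/2}$ to the sum in \eqref{skew}. The numbers $s_k$ have spacing $1/n\asymp\epsilon^2$, whence
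\[
\Delta(I)\ge\big(c\,\epsilon\log(2+\ell/\epsilon)-C\epsilon\big)e^{-x^2/2}.
\]
Together with \eqref{L1}, this gives $\Delta(I)\ge c\,\epsilon\log(2+\ell/\epsilon)e^{-\hx^2/2}$. The three steps prove the lower bound in \eqref{eq:main}. \qed

\medskip\noindent\emph{\textbf{Proof of Corollary \ref{half}.}}
By symmetry we may take $x\ge0$, with the half-line either open or closed. Apply Theorem \ref{main} with $\ell=1/(1+\hx)$.

If $\epsilon x^3\le1$, then $\hx\asymp x$, $\log(2+\ell/\epsilon)\asymp|\log\epsilon|$ and $\epsilon+\epsilon x^3\ell\asymp\epsilon(1+x^2)$. So the minima in \eqref{eq:main} and \eqref{eq:half} are comparable.

If $\epsilon x^3>1$, both minima are of order $1/(1+\hx)$. Indeed, $\epsilon x^2(1+\hx)$ increases with $x$ and is at least $c$ at $x=\epsilon^{-1/3}$. \qed

\medskip\noindent\emph{\textbf{Proof of Corollary \ref{local}.}}
In the stated range, $\hx\asymp x$ and $0\le x^2-\hx^2\le C$. Hence $\PP(\N\in I)\asymp\ell e^{-\hx^2/2}$. The second entry of the outer minimum in \eqref{eq:main} is at most $\epsilon+\delta+2\ell\le C/(1+\hx)$, so the minimum is comparable to it. Division by $\PP(\N\in I)$ gives the result. \qed

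\section{Proof of Theorem \ref{reg}}\label{s5}

Let $\mathcal F_k$ be generated by $\mathcal G_k$ and the whole design, and put $\xi_k=\phi_k\varepsilon_k/(\sigma A_n)$. These are martingale differences with $S_n=T_n$ and $\sigma_k^2=\phi_k^2/A_n^2$, so $\qv n=1$. For $j\ge2$,
\[
|\EE[\xi_k^j|\mathcal F_{k-1}]|\le\frac{|\phi_k|^j}{\sigma^jA_n^j}\cdot\frac{j!}2\,\epsilon_2^{j-2}\sigma^2\le\frac{j!}2\,\epsilon^{j-2}\sigma_k^2 .
\]
Thus $S$ and $-S$ belong to $\mathcal M(\epsilon,0)$. The first assertion is Corollary \ref{local} with $\ell=h$. The second is \eqref{eq:max} at $x=z+\epsilon z^2/2$, for which $\hx=z$. \qed

\appendix
\section{Proof of Lemma \ref{step}}

Put $a=\psi\sigma^2=\lambda^2\rho/2$ and $\beta=\psi'\sigma^2/w\le\lambda\rho$, so that $\zeta=\xi/w-\beta$. Write $\widetilde\EE X=\EE[e^{\lambda\xi-a}X]$. If $\lambda\le1/2$ then $\rho\le24$, and otherwise $a\ge\rho/8$. Hence, for each fixed $p$,
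\begin{equation}\label{kill}
(1+\rho)^pe^{-a/3}\le C_p .
\end{equation}
We shall also use $\rho\le\bar\rho(1+\rho)$.

\medskip\noindent\emph{The loss of mass controls the drift and the variance.}
By (A1), for $0\le\mu<1$,
\[
D(\mu):=1+\sigma^2\psi(\mu)-\EE e^{\mu\xi}=\sum_{k\ge3}c_k\mu^k,\qquad0\le c_k\le\sigma^2 .
\]
Let $d_j=D^{(j)}(\lambda)/w^j\ge0$. Comparing coefficients gives $d_0\le2a$ and $d_1\le2\beta$. Also, $\sum_kk^3c_k\lambda^{k-3}\le C\sigma^2w^4=C\rho w^3$. Since the coefficients are nonnegative, H\"older's inequality yields
\begin{equation}\label{holder}
d_1\le Cd_0^{2/3}\rho^{1/3},\qquad d_2\le Cd_0^{1/3}\rho^{2/3}.
\end{equation}
By the definition of $D$,
\[
\EE e^{\lambda\xi}=1+a-d_0,\qquad\EE[e^{\lambda\xi}\xi/w]=\beta-d_1,\qquad\EE[e^{\lambda\xi}(\xi/w)^2]=\rho-d_2 .
\]
Let $\kappa=1-\widetilde\EE1$ be the lost mass. Then
\begin{align*}
e^a\kappa&=e^a-1-a+d_0\ \ge\ d_0+\lambda^4\rho^2/8,\\
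e^a\,\widetilde\EE\zeta&=-d_1-\beta(a-d_0),\\
e^a\,\widetilde\EE[\zeta^2-\rho]&=-d_2-\beta^2+2\beta d_1+(\beta^2-\rho)(a-d_0).
\end{align*}
Since $|a-d_0|\le a$, these formulas and \eqref{holder} give
\begin{align*}
e^a|\widetilde\EE\zeta|&\le d_1+\lambda^3\rho^2\le C(e^a\kappa)^{2/3}\rho^{1/3}(1+\rho),\\
e^a|\widetilde\EE[\zeta^2-\rho]|&\le d_2+C\lambda^2\rho^2(1+\rho)\le C(e^a\kappa)^{1/3}\rho^{2/3}(1+\rho)^2 .
\end{align*}
By \eqref{kill}, we conclude that
\begin{equation}\label{mom}
|\widetilde\EE\zeta|\le C\kappa^{2/3}\bar\rho^{1/3},\qquad|\widetilde\EE[\zeta^2-\rho]|\le C\kappa^{1/3}\bar\rho^{2/3}.
\end{equation}

\medskip\noindent\emph{Expansion of the kernel.}
For $s'\ge1$ we have $|\varphi_{s'}'''|+|\varphi_{s'}^{(4)}|\le C\Gamma_{s'}$. For $s-\rho\le s'\le s$ and $|y'-y|\le|\zeta|$, we have
\[
\Gamma_{s'}(y')\le2(1+\rho)^2(1+\zeta^2)\Gamma_s(y).
\]
Taylor's formula and the heat equation $\partial_s\varphi_s=\varphi_s''/2$ therefore give
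\[
\varphi_{s-\rho}(y+\zeta)=\varphi_s(y)+\varphi_s'(y)\zeta+\tfrac12\varphi_s''(y)(\zeta^2-\rho)+R,
\]
where
\[
|R|\le C(1+\rho)^2(1+\zeta^2)(|\zeta|^3+\rho|\zeta|+\rho^2)\Gamma_s(y).
\]
By \eqref{m1} and \eqref{m2}, $\widetilde\EE1\le e^{-a}(1+\rho)$ and $\widetilde\EE|\zeta|^j\le Ce^{-a}\rho(1+\rho)^j$ for $2\le j\le5$. Using $|\zeta|\le1+\zeta^2$ and \eqref{kill}, we get $\widetilde\EE|R|\le C\bar\rho\,\Gamma_s(y)$.

Finally, put $\gamma=s^{-1/2}+|y|/s$. Then $|\varphi_s'(y)|\le\gamma\varphi_s(y)$ and $|\varphi_s''(y)|\le\gamma^2\varphi_s(y)$. By \eqref{mom} and Young's inequality, the first three terms of the expansion contribute at most
\[
\varphi_s(y)\big(1-\kappa+C\kappa^{2/3}\bar\rho^{1/3}\gamma+C\kappa^{1/3}\bar\rho^{2/3}\gamma^2\big)\le\varphi_s(y)(1+C\bar\rho\gamma^3).
\]
Since $\gamma^3\varphi_s(y)\le C\Gamma_s(y)$, the lemma follows. \qed

\end{document}
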